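\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skpr}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}

\title{Local error estimates and adaptive convergence rates\\
for mass-lumped elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the mass-lumped, piecewise linear discretization of a distributed
elliptic tracking problem whose $L_2$ regularization parameter is bounded, on
each element, by a multiple of the fourth power of the element diameter.
Langer, L\"oscher, Steinbach and Yang bounded the $L_2$ distance between the
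computed and the desired state on quasi-uniform meshes, using convexity of the
domain for the second-order estimate. We prove local estimates on all
shape-regular meshes of Lipschitz polytopes. For $d\ge2$, we deduce that
bisection driven by the local error and maximum marking terminates for every
$L_2$ target and every positive tolerance $\varepsilon$. If the target lies in
some $L_\nu$, $\nu>2$, and can be approximated with order $N^{-r}$,
$r<3/(2d-2)$, on shape-regular meshes with $N$ elements, then
$O(\varepsilon^{-1/r}|\log\varepsilon|^{1/(2r+1)})$ elements are generated.
For $d=2,3$, this covers all $r\le2/d$, and in this range the logarithmic factor
is sharp. It does not occur for Sobolev targets with zero boundary values or
for piecewise Lipschitz targets, at the rates belonging to these classes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz polytope, let
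$y_d\in L_2(\Omega)$ be a desired state (target), and let $\varrho$ be a
positive regularization function. The optimal control problem studied here is
to minimize
\begin{equation}\label{eq:cost}
 J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac12\int_\Omega\varrho\,u^2\,dx
\end{equation}
over all $(y,u)\in H_0^1(\Omega)\times L_2(\Omega)$ satisfying
\begin{equation}\label{eq:state}
 -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
We discretize the optimality system by continuous, piecewise linear finite
elements and lump the mass matrix of the regularization term. After elimination
of the control and the adjoint state, the nodal vector of the state $y_h$ solves
\begin{equation}\label{eq:schur}
 (K_hW_hK_h+M_h)\,\mathbf{y}_h=\mathbf{y}_{dh}.
\end{equation}
Here $K_h$, $M_h$ and $\mathbf{y}_{dh}$ are the stiffness matrix, the mass matrix
and the load vector, and $W_h$ is diagonal. For constant $\varrho$, we have
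$W_h=\varrho\,(\mathrm{lump}(M_h))^{-1}$.

This scheme was analyzed by Langer, L\"oscher, Steinbach and Yang
\cite{LLSYmass}, following their work \cite{LLSYrobust} on the scheme without
lumping. For quasi-uniform meshes and $\varrho=h^4$, their main theorem gives
$\norm{y_d-y_h}_{L_2(\Omega)}=O(h^s)$ for targets of Sobolev regularity
$s\le2$, with convexity of $\Omega$ assumed at the endpoint $s=2$.
They also report computations in which $\varrho=h_\tau^4$ on each element $\tau$
and the mesh is refined according to the computable local errors
$\norm{y_d-y_h}_{L_2(\tau)}$. For a discontinuous target in three dimensions,
this improves the observed rate from $N^{-1/6}$ to $N^{-1/4}$ in the number $N$
of elements. The analysis of the adaptive method is left open in
\cite{LLSYmass}.

Several related results are available. For variable \emph{energy}
regularization, estimates of order at most one on locally refined meshes are
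proved in \cite{LLSYadaptive}. Preconditioners for variable $L_2$ regularization
are studied in \cite{LLSYlssc}, and an abstract framework is given in
\cite{LLSYstate}. Power and Pryer \cite{PP} adapt both the mesh and the
regularization by means of a posteriori estimates. Optimal adaptive rates are
known for control problems with fixed $\varrho$ \cite{GY}, and for Galerkin
approximations of elliptic equations with maximum marking \cite{DKS,Li}.
These theories concern a fixed continuous problem, whereas the functional
\eqref{eq:cost} now changes with the mesh. To our knowledge, no convergence
rate has been proved for the adaptive version of \eqref{eq:schur}.

In this paper, we only assume that the mesh is shape regular and that
$0<\varrho\le\Lambda h_\tau^4$ on each element $\tau$. In
Section~\ref{sec:error}, we first obtain a local form of the main theorem of
\cite{LLSYmass} without convexity or quasi-uniformity. We then prove our main
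estimate, Theorem~\ref{thm:local}: there is an $\alpha>0$ such that, for every
target, every element $\tau$ and every $L\ge1$,
\[
 \norm{y_d-y_h}_{L_2(\tau)}\le C\,E\big(y_d,B(x_\tau,Lh_\tau)\big)
 +C\,L^{-\alpha}\max_{\tau'}\norm{y_d-y_h}_{L_2(\tau')} .
\]
Here $E(y_d,B)$ is the $L_2$ distance, on the ball $B$ around $\tau$, from $y_d$
to the affine functions that respect the boundary condition. The last term
contains the largest element error rather than the global error, and so it can
be absorbed on every element selected by maximum marking.

Section~\ref{sec:adaptive} uses this to analyze the adaptive loop for $d\ge2$
and any marking parameter. We refine by bisection, starting from a suitably
labelled initial mesh, while the experiments in \cite{LLSYmass} use red--green
refinement. Suppose that $y_d$ can be approximated with order $N^{-r}$,
$r<3/(2d-2)$, by finite elements on arbitrary shape-regular meshes. We show that
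\eqref{eq:schur} attains the same order on suitable bisection meshes. If, in
addition, $y_d\in L_\nu(\Omega)$ for some $\nu>2$, the adaptive loop reaches the
tolerance $\varepsilon$ with
$O(\varepsilon^{-1/r}|\log\varepsilon|^{1/(2r+1)})$ elements. For $r\le2/d$, the
logarithm cannot be improved uniformly over this class. It is absent for the
smoothness classes of Theorem~\ref{thm:classes}. In Section~\ref{sec:benchmark},
we prove the rate $N^{-1/4}$ for the benchmark of \cite{LLSYmass}, together with
a matching lower bound.

\section{Mass-Lumping and Local Error Analysis}\label{sec:error}

Let $\T_h$ be a conforming decomposition of $\overline\Omega$ into closed
simplices $\tau$ with diameters $h_\tau$ and barycenters $x_\tau$, and let
$h=\max_\tau h_\tau$. We call $\T_h$ \emph{$\gamma$-regular} if
$h_\tau^d\le\gamma|\tau|$ for all $\tau$, and $h_\tau\le\gamma h_{\tau'}$ whenever
$\tau\cap\tau'\ne\emptyset$. For $d\ge2$, this is just shape regularity.
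Throughout, $\T_h$ is $\gamma$-regular, and $\varrho$ is piecewise constant with
\begin{equation}\label{eq:rho}
 0<\varrho|_\tau\le\Lambda\,h_\tau^4\qquad\forall\tau\in\T_h .
\end{equation}
The generic constants $c,C>0$ depend only on $\Omega$, $\gamma$, $\Lambda$, and
on the exponents occurring in the respective statement. We write $\norm{\cdot}_G$
for the norm of $L_2(G\cap\Omega)$, and $\norm{\cdot}$ and $\skpr{\cdot,\cdot}$
for the norm and the inner product of $L_2(\Omega)$. Balls $B(x,R)$ are closed.

Let $S_h^1$ be the space of continuous, piecewise linear functions, with nodes
$x_i$ and hat functions $\varphi_i$, $i=1,\ldots,\overline n_h$. The interior
nodes are those with $i\le n_h$, and $V_h=S_h^1\cap H_0^1(\Omega)$. We put
\[
 \omega_i=\operatorname{supp}\varphi_i,\qquad h_i=\operatorname{diam}\omega_i,
 \qquad D_i=\int_\Omega\varphi_i\,dx,\qquad
 \omega_\tau=\bigcup_{x_i\in\tau}\omega_i ,
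\]
and write $j\sim i$ if $\omega_i\cap\omega_j\neq\emptyset$. Each $i$ has at most
$C$ such neighbors $j$, and they satisfy $h_j+|x_i-x_j|\le Ch_i$.

With the nodal interpolation $I_h$, the mass-lumped optimality system is to find
$(y_h,p_h)\in V_h\times V_h$ such that
\begin{align*}
 \int_\Omega\varrho^{-1}I_h(p_hq)\,dx+\skpr{\nabla y_h,\nabla q}&=0
 &&\forall q\in V_h,\\
 -\skpr{\nabla p_h,\nabla v}+\skpr{y_h,v}&=\skpr{y_d,v}&&\forall v\in V_h .
\end{align*}
For $i\le n_h$ and $y,v\in S_h^1$, we define
$K_i(v)=\skpr{\nabla v,\nabla\varphi_i}$, $w_i=\skpr{\varrho^{-1},\varphi_i}^{-1}$,
and
\[
 b(y,v)=\skpr{y,v}+\sum_{i\le n_h}w_iK_i(y)K_i(v),\qquad
 |v|_\varrho^2=\sum_{i\le n_h}w_iK_i(v)^2 .
\]
The first equation gives $p_h(x_i)=-w_iK_i(y_h)$. Hence
\begin{equation}\label{eq:vf}
 b(y_h,v)=\skpr{y_d,v}\qquad\forall v\in V_h ,
\end{equation}
which is \eqref{eq:schur} with $W_h=\operatorname{diag}(w_i)$. Equivalently,
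$y_h$ minimizes $\norm{y_d-v}^2+|v|_\varrho^2$ over $V_h$, and $|y_h|_\varrho^2$
is the discrete control cost. Comparing with $v=0$, and testing with $v=y_h$,
we get
\begin{equation}\label{eq:contraction}
 \norm{y_d-y_h}\le\norm{y_d},\qquad \norm{y_h}\le\norm{y_d}.
\end{equation}

Let $\mathcal H^s=[L_2(\Omega),H_0^1(\Omega)]_s$ for $s\in[0,1]$, and
$\mathcal H^s=H^s(\Omega)\cap H_0^1(\Omega)$ for $s\in(1,2]$. The result to be
improved reads as follows. We will not use it.

\begin{theorem}[{\cite[Theorems 2 and 3]{LLSYmass}}]\label{thm:old}
Let $d\le3$, let $\T_h$ be globally quasi-uniform, and let $\varrho=h^4$. Then
$\norm{y_d-y_h}\le Ch^s\norm{y_d}_{\mathcal H^s}$ for $s\in[0,1]$ and, if $\Omega$
is convex, for $s\in(1,2]$.
\end{theorem}

We start with two elementary lemmas.

\begin{lemma}\label{lem:mesh}
Disjoint elements $\tau,\tau'$ satisfy
$\operatorname{dist}(\tau,\tau')\ge c\,h_\tau$. Consequently, for arbitrary
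elements $\tau,\tau'$,
\begin{equation}\label{eq:lip}
 h_\tau\le C\,(h_{\tau'}+|x-x'|)\qquad\forall x\in\tau,\ x'\in\tau' .
\end{equation}
\end{lemma}

\begin{proof}
The function $\sum_{x_i\in\tau}\varphi_i$ equals one on $\tau$ and zero on every
element disjoint from $\tau$, and its gradient is bounded by $C/h_\tau$. Since
$\Omega$ is Lipschitz, any $x,x'\in\overline\Omega$ are joined by a path in
$\overline\Omega$ of length at most $C|x-x'|$. This proves the first claim.
For touching elements, \eqref{eq:lip} holds by $\gamma$-regularity.
\end{proof}

\begin{lemma}\label{lem:matrix}
For $i\le n_h$, $v\in S_h^1$ and every affine function $a$, we have $K_i(a)=0$ and
\begin{equation}\label{eq:Ki}
 w_i^{1/2}|K_i(v)|\le C\,h_i\norm{\nabla(v-a)}_{\omega_i}
 \le C\,\norm{v-a}_{\omega_i}.
\end{equation}
The symmetric matrix $S$ with the entries
$S_{ij}=(D_iD_j)^{-1/2}b(\varphi_j,\varphi_i)$, $i,j\le\overline n_h$, satisfies
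$(d+2)^{-1}I\le S\le CI$, and $S_{ij}=0$ unless $j\sim i$.
\end{lemma}

\begin{proof}
We have $K_i(a)=0$ because $\varphi_i\in H_0^1(\Omega)$. Moreover,
$w_i\le Ch_i^{4-d}$ by \eqref{eq:rho}, and
$\norm{\nabla\varphi_i}\le Ch_i^{d/2-1}$. Cauchy's inequality and a local inverse
inequality give \eqref{eq:Ki}. With $a=0$, it follows that
$\norm v^2\le b(v,v)\le C\norm v^2$. The eigenvalues of the element mass matrix
yield $(d+2)^{-1}\sum_iD_iv(x_i)^2\le\norm v^2\le\sum_iD_iv(x_i)^2$, which proves
the bounds for $S$. Finally, $K_k(\varphi_i)K_k(\varphi_j)\ne0$ implies
$x_k\in\omega_i\cap\omega_j$.
\end{proof}

For constant $\varrho$, the spectral bounds are those of \cite{LLSYmass}; see
\cite{LLSYlssc} for variable $\varrho$. Estimate \eqref{eq:Ki} lets us compare
$y_h$ directly with an interpolant of the target. Since the continuous optimal
state does not enter, no elliptic regularity is needed.

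\begin{theorem}\label{thm:apriori}
For every $y_d\in L_2(\Omega)$,
\begin{equation}\label{eq:Kfunctional}
 \norm{y_d-y_h}^2+|y_h|_\varrho^2\le C\inf_{f\in H_0^1(\Omega)}
 \Big(\norm{y_d-f}^2+\sum_{\tau\in\T_h}h_\tau^2\min_{g\in\mathbb R^d}
 \norm{\nabla f-g}_{\omega_\tau}^2\Big).
\end{equation}
If $y_d\in\mathcal H^s$ with $s\in[1,2]$, the right-hand side is at most
$C\sum_\tau h_\tau^{2s}|y_d|_{H^s(\omega_\tau)}^2$. Moreover,
$\norm{y_d-y_h}\le Ch^s\norm{y_d}_{\mathcal H^s}$ for all $s\in[0,2]$.
\end{theorem}

\begin{proof}
Let $v\in V_h$ be the Scott--Zhang interpolant \cite{SZ} of $f$. This operator
is defined on $H^1(\Omega)$ and reproduces affine functions. Its local
first-order estimate, applied to $f$ minus an affine function, gives
\[
 \norm{f-v}_\tau+h_\tau\norm{\nabla(f-v)}_\tau
 \le Ch_\tau\min_{g}\norm{\nabla f-g}_{\omega_\tau}.
\]
For $i\le n_h$ and an element $\tau\ni x_i$, \eqref{eq:Ki} yields
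\[
 w_i^{1/2}|K_i(v)|\le Ch_\tau\Big(\norm{\nabla(v-f)}_{\omega_i}
 +\min_g\norm{\nabla f-g}_{\omega_\tau}\Big).
\]
Summation and the minimizing property of $y_h$ prove \eqref{eq:Kfunctional}.
For $s\in[1,2]$, we take $f=y_d$ and use the (fractional) Poincar\'e inequality
$\min_g\norm{\nabla f-g}_{\omega_\tau}\le Ch_\tau^{s-1}|f|_{H^s(\omega_\tau)}$.
For $s<1$, we interpolate the linear map $y_d\mapsto y_d-y_h$ between
\eqref{eq:contraction} and the case $s=1$.
\end{proof}

Theorem~\ref{thm:apriori} does not tell us where the error is located, and this
is what adaptive refinement depends on. For a closed set $G$, let $\PP(G)$ be the
space of affine functions vanishing on $G\cap\partial\Omega$, and let
\[
 E(f,G)=\min_{a\in\PP(G)}\norm{f-a}_G .
\]
This is a seminorm in $f$, bounded by $\norm f_G$. It depends on $G$ only through
$G\cap\overline\Omega$ and increases with this set. We further put
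\[
 \eta_\tau=\norm{y_d-y_h}_\tau,\qquad t=\max_{\tau\in\T_h}\eta_\tau .
\]

The following theorem is our main error estimate. Weighted estimates for
well-conditioned sparse matrices are familiar from the stability theory of the
$L_2$ projection \cite{BY,DST}, where conditions on the mesh grading are
imposed. Cut-off arguments on shape-regular meshes are used in \cite{DGS}. We
combine a slowly decaying weight with a cut-off function vanishing to order
$d/2$. This order turns the pollution term into a sum of element volumes, and
no grading condition is required.

\begin{theorem}\label{thm:local}
There is an $\alpha=\alpha(\Omega,\gamma,\Lambda)>0$ such that, for every
$y_d\in L_2(\Omega)$, $\tau\in\T_h$ and $L\ge1$,
\begin{equation}\label{eq:local}
 \norm{y_d-y_h}_\tau\le C\,E\big(y_d,B(x_\tau,Lh_\tau)\big)+C\,L^{-\alpha}\,t .
\end{equation}
Furthermore,
\begin{equation}\label{eq:global}
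 \norm{y_d-y_h}^2\le C\sum_{i=1}^{\overline n_h}\min\{E(y_d,\omega_i),t\}^2 .
\end{equation}
\end{theorem}

\begin{proof}
We begin with \eqref{eq:local}. Let $R\ge2h_\tau$, and define
\[
 \psi_i=h_\tau+|x_i-x_\tau|,\qquad \delta_i=\max\{R-|x_i-x_\tau|,0\},\qquad
 \chi_i=\Big(\frac{h_\tau}{\psi_i}\Big)^{\alpha}\Big(\frac{\delta_i}{R}\Big)^{d/2},
\]
with $\alpha\in(0,1]$ to be chosen. Then $0\le\chi_i\le1$, and $\chi_i\ge c$ at
the vertices of $\tau$. By \eqref{eq:lip}, we have $h_i\le C\psi_i$. Therefore
\begin{equation}\label{eq:neighbors}
 C_0^{-1}\le\psi_j/\psi_i\le C_0,\qquad|\delta_j-\delta_i|\le C_0h_i
 \qquad\text{for }j\sim i ,
\end{equation}
with a constant $C_0$. Let $\mathcal I$ be the set of all $i$ having a neighbor
$j\sim i$ with $\delta_j>0$. Every $i\in\mathcal I$ satisfies $h_i\le CR$. Hence
there is a constant $C_1\ge1$ such that $B=B(x_\tau,C_1R)$ contains all
$\omega_i$, $i\in\mathcal I$. In particular,
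\begin{equation}\label{eq:volume}
 \sum_{i\in\mathcal I}h_i^d\le CR^d .
\end{equation}

Let $a\in\PP(B)$ realize $E=E(y_d,B)$, and put $\zeta_i=D_i^{1/2}(y_h-a)(x_i)$.
For $i\in\mathcal I$, we have
$|\zeta_i|\le C\norm{y_h-a}_{\omega_i}\le C(t+E)$, and $\zeta_i=0$ if $x_i$ is a
boundary node. For interior nodes, \eqref{eq:vf} and Lemma~\ref{lem:matrix} give
$(S\zeta)_i=D_i^{-1/2}\skpr{y_d-a,\varphi_i}$, so that
$(S\zeta)_i^2\le\int_\Omega(y_d-a)^2\varphi_i\,dx$. The sum of these integrals over
$\mathcal I$ is at most $E^2$. We now use the identity
\[
 \sum_{i,j}S_{ij}\,\chi_i\zeta_i\,\chi_j\zeta_j
 =\sum_i\chi_i^2\zeta_i\,(S\zeta)_i
 -\frac12\sum_{i,j}S_{ij}(\chi_i-\chi_j)^2\zeta_i\zeta_j ,
\]
a discrete form of the IMS localization formula \cite{CFKS}. Put
$o_i=\max_{j\sim i}|\chi_j-\chi_i|$, which vanishes for $i\notin\mathcal I$.
Lemma~\ref{lem:matrix} and Young's inequality yield
\begin{equation}\label{eq:cacc}
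 \sum_i\chi_i^2\zeta_i^2\le CE^2+C_2\sum_{i\in\mathcal I}o_i^2\zeta_i^2 ,
\end{equation}
where $C_2$ is independent of $\alpha$ and $R$.

Let $0<\beta<1/C_0$. If $h_i\le\beta\delta_i$, then \eqref{eq:neighbors} shows
\[
 C_0^{-\alpha}(1-C_0\beta)^{d/2}\le\chi_j/\chi_i\le C_0^{\alpha}(1+C_0\beta)^{d/2}
 \qquad\text{for }j\sim i .
\]
We fix $\alpha$ and $\beta$ so small that $C_2o_i^2\le\chi_i^2/2$ for all these
$i$. The corresponding terms in \eqref{eq:cacc} can then be absorbed on the left.
For the remaining $i\in\mathcal I$, we have $\delta_i<h_i/\beta$. Thus, for all
$j\sim i$,
\[
 \delta_j\le Ch_i,\qquad R\le|x_i-x_\tau|+\delta_i\le C\psi_i\le C\psi_j ,
\]
and so
\[
 o_i^2\le\max_{j\sim i}\chi_j^2\le C\,(h_\tau/R)^{2\alpha}\,(h_i/R)^d .
\]
Inserting this into \eqref{eq:cacc} and using \eqref{eq:volume}, we obtain
\[
 \norm{y_h-a}_\tau^2\le C\sum_i\chi_i^2\zeta_i^2
 \le CE^2+C\,(h_\tau/R)^{2\alpha}(t+E)^2 .
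\]
Since $\norm{y_d-a}_\tau\le E$, this is \eqref{eq:local} with $L=C_1R/h_\tau$.
For $L<2C_1$, the estimate follows from $\eta_\tau\le t$.

It remains to prove \eqref{eq:global}. Let $a_i\in\PP(\omega_i)$ realize
$E_i=E(y_d,\omega_i)$, and put $\mu_i=\min\{E_i,t\}$. We call a node \emph{good}
if $E_i\le t$. Define $v\in S_h^1$ by $v(x_i)=a_i(x_i)$ at good nodes and
$v(x_i)=y_h(x_i)$ at all others. Both values vanish at boundary nodes, so
$v\in V_h$. The numbers $\xi_i=D_i^{1/2}(y_h-v)(x_i)$ satisfy $|\xi_i|\le Ct$.
Indeed, $|\xi_i|\le C\norm{y_h-a_i}_{\omega_i}\le C(t+E_i)$ at good nodes, and
$\xi_i=0$ otherwise. If all vertices of an element $\tau$ are good and $x_k$ is
one of them, then
\begin{equation}\label{eq:va}
 \norm{v-a_k}_\tau\le C\sum_{x_j\in\tau}|\tau|^{1/2}|(a_j-a_k)(x_j)|
 \le C\sum_{x_j\in\tau}\norm{a_j-a_k}_\tau\le C\sum_{x_j\in\tau}\mu_j .
\end{equation}
On any other element, $\norm{y_d-v}_\tau\le\eta_\tau+\norm{y_h-v}_\tau\le Ct$, and
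$\mu_j=t$ at some vertex. In both cases,
\begin{equation}\label{eq:ydv}
 \norm{y_d-v}_\tau\le C\sum_{x_j\in\tau}\mu_j .
\end{equation}
For $i\le n_h$, equation \eqref{eq:vf} gives
\[
 (S\xi)_i=D_i^{-1/2}\Big(\skpr{y_d-v,\varphi_i}
 -\sum_{k\le n_h,\ x_k\in\omega_i}w_kK_k(v)K_k(\varphi_i)\Big).
\]
If all $j\sim i$ are good, we apply \eqref{eq:Ki} to $K_k(v)$ with $a=a_k$ and to
$K_k(\varphi_i)$ with $a=0$. By \eqref{eq:va} and \eqref{eq:ydv}, this gives
$|(S\xi)_i|\le C\sum_{j\sim i}\mu_j$. Otherwise, the same bound follows from
$|(S\xi)_i|\le Ct$. As $\xi$ vanishes at boundary nodes,
\[
 \sum_i\xi_i^2\le(d+2)\sum_{i\le n_h}(S\xi)_i\,\xi_i .
\]
Hence $\norm{y_h-v}^2\le\sum_i\xi_i^2\le C\sum_i\mu_i^2$, and \eqref{eq:ydv}
completes the proof.
\end{proof}

\section{Adaptive Refinement}\label{sec:adaptive}

From now on, $d\ge2$. We use newest vertex bisection, starting from a conforming
mesh $\T_0$ whose labelling satisfies the matching condition of
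\cite[Section~4]{Stevenson}. Given a set $\M_\ell\subset\T_\ell$ of marked
elements, $\T_{\ell+1}$ is the smallest conforming refinement of $\T_\ell$ in which
all of them are bisected. Let $N_\ell=\#\T_\ell$. We need the following facts; see
\cite[Section~4 and Theorems 5.1, 5.2, 6.1]{Stevenson}, and \cite{BDD} for $d=2$.
\begin{itemize}
\item[(B1)] All these meshes are $\gamma$-regular for some fixed $\gamma$, and a
 simplex of generation $k$ satisfies $c\,2^{-k/d}\le h_\tau\le C\,2^{-k/d}$.
\item[(B2)] $N_\ell\le N_0+C\sum_{k<\ell}\#\M_k$.
\item[(B3)] For each $\tau'\in\T_{\ell+1}\setminus\T_\ell$, there is a
 $\tau\in\M_\ell$ with $h_\tau+\operatorname{dist}(\tau,\tau')\le Ch_{\tau'}$.
\end{itemize}

Given a marking parameter $\theta\in(0,1]$ and a tolerance $\varepsilon>0$, the
\emph{adaptive algorithm} performs the following steps for $\ell=0,1,\ldots$
\begin{enumerate}
\item Solve \eqref{eq:vf} on $\T_\ell$ with any $\varrho$ satisfying
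 \eqref{eq:rho}. Denote the solution by $y_\ell$ and the largest local error
 $\eta_\tau$ by $t_\ell$.
\item Stop if $\norm{y_d-y_\ell}\le\varepsilon$, and put $N(\varepsilon)=N_\ell$.
\item Choose a nonempty set
 $\M_\ell\subset\{\tau\in\T_\ell:\eta_\tau\ge\theta\,t_\ell\}$, and refine.
\end{enumerate}
Marking all elements with $\eta_\tau\ge\theta t_\ell$ is the usual maximum
strategy; it is used with mesh-dependent regularization in, e.g., \cite{LS}.
Constants may now also depend on $\T_0$ and $\theta$.

We will compare the algorithm with a thresholding of the target, as is customary
in nonlinear approximation \cite{BS,BDDP}. Fix a closed cube
$Q_0\supset\overline\Omega$. Let $\D_k$ be the set of its closed dyadic subcubes of
generation $k$ that meet $\overline\Omega$, and let $\D=\bigcup_{k\ge0}\D_k$.
For a cube $Q$ with center $x_Q$ and diameter $h_Q$, we put $B_Q=B(x_Q,2h_Q)$.
Then $|B_Q\cap\Omega|\ge ch_Q^d$, and the balls of one generation have bounded
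overlap. For $\lambda>0$, we define
\[
 \N(f,\lambda)=\#\{Q\in\D:E(f,B_Q)>\lambda\},\qquad
 \Phi(f,\lambda)=\sum_{Q\in\D}\min\{E(f,B_Q),\lambda\}^2 .
\]
By absolute continuity of the integral, $\N(f,\lambda)$ is finite for every
$f\in L_2(\Omega)$.

\begin{lemma}\label{lem:threshold}
There are constants $c_0\in(0,1]$ and $C_3$ such that the following holds for all
$y_d,f\in L_2(\Omega)$ and $\lambda>0$.
\begin{itemize}
\item[\rm(i)] If $t_k>\lambda$ for all $k<\ell$, then
 $N_\ell\le N_0+C\N(y_d,c_0\lambda)$.
\item[\rm(ii)] If $C_3\big(\norm{y_d-f}^2+\Phi(f,\lambda)\big)\le\varepsilon^2$, then
 the algorithm stops, and $N(\varepsilon)\le N_0+C\N(y_d,c_0\lambda)$.
\end{itemize}
In particular, the algorithm stops for every $y_d\in L_2(\Omega)$ and every
$\varepsilon>0$.
\end{lemma}

\begin{proof}
Fix $L$ so large that $CL^{-\alpha}\le\theta/2$ in \eqref{eq:local}. Then
\begin{equation}\label{eq:marked}
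 E\big(y_d,B(x_\tau,Lh_\tau)\big)\ge c_0\,t_k\qquad\forall\tau\in\M_k .
\end{equation}
Assign to $\tau$ a smallest cube $Q\in\D$ with $x_\tau\in Q$ and
$h_Q\ge\min\{Lh_\tau,h_{Q_0}\}$. Then
$B(x_\tau,Lh_\tau)\cap\overline\Omega\subset B_Q$, so $E(y_d,B_Q)\ge c_0t_k$.
Since $h_\tau\le h_Q\le2Lh_\tau$, the simplices assigned to a given $Q$ belong to
boundedly many generations. Those of one generation have disjoint interiors and
lie in $B_Q$. Thus at most $C$ simplices are assigned to $Q$. No simplex is
marked twice, and (i) follows from (B2).

In the same way, assign to each patch $\omega_i$ a cube $Q\ni x_i$ with
$h_i\le h_Q<2h_i$. Then $\omega_i\subset B_Q$, and each cube is used at most $C$
times. If $t_\ell\le\lambda$, estimate \eqref{eq:global} and
$E(y_d,\omega_i)\le\norm{y_d-f}_{\omega_i}+E(f,B_Q)$ give
\[
 \norm{y_d-y_\ell}^2\le C_3\big(\norm{y_d-f}^2+\Phi(f,\lambda)\big).
\]
Under the assumption of (ii), we therefore have $t_\ell>\lambda$ in every step in
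which elements are marked. Each such step increases $N_\ell$, so (ii) follows
from (i).

Finally, $f\in C_0^\infty(\Omega)$ satisfies $E(f,B_Q)\le C_fh_Q^{1+d/2}$. Hence
$\sum_QE(f,B_Q)^2<\infty$, and $\Phi(f,\lambda)\to0$ as $\lambda\to0$. By density,
the assumption of (ii) can be met for every $\varepsilon>0$.
\end{proof}

\begin{remark}
Exact solves are not needed. Let $\tilde y_\ell\in V_h$ have local errors
$\tilde\eta_\tau$ with maximum $\tilde t_\ell$, and suppose that
$\norm{y_\ell-\tilde y_\ell}\le\theta\tilde t_\ell/2$. Then
$\tilde\eta_\tau\ge\theta\tilde t_\ell$ implies $\eta_\tau\ge\theta t_\ell/3$, and
$\norm{y_d-\tilde y_\ell}\le2\norm{y_d-y_\ell}$. Hence our upper bounds for
$N(\varepsilon)$ apply with $\theta/3$ and $\varepsilon/2$. The condition can be
verified within the diagonally preconditioned conjugate gradient method of
\cite{LLSYmass}. Indeed, Lemma~\ref{lem:matrix} gives
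$\norm{y_\ell-\tilde y_\ell}^2\le(d+2)\sum_ir_i^2/D_i$, where $(r_i)$ is the
residual of \eqref{eq:schur}.
\end{remark}

We first apply Lemma~\ref{lem:threshold} to classical smoothness classes.

\begin{theorem}\label{thm:classes}
Let $r>0$ and $1/p=r+1/2$. If $\N(y_d,\lambda)\le(A/\lambda)^p$ for all
$\lambda>0$, then
\[
 N(\varepsilon)\le N_0+C\,(A/\varepsilon)^{1/r}\qquad\forall\varepsilon>0 .
\]
The assumption holds, with some $A<\infty$, in each of the following cases.
\begin{itemize}
\item[\rm(a)] $y_d\in\mathcal H^s$ with $0<s\le2$, and $r=s/d$.
\item[\rm(b)] $y_d\in W_q^2(\Omega)$ has zero trace, $1\le q\le2$, $1/q<1/2+2/d$,
 and $r=2/d$.
\item[\rm(c)] $y_d$ is bounded and uniformly Lipschitz on the balls contained in
 $\Omega\setminus\Gamma$, where $\Gamma\supset\partial\Omega$ is a finite union of
 Lipschitz images of $[0,1]^{d-1}$, and $r=1/(2d-2)$.
\end{itemize}
\end{theorem}

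For $d\le3$, case (b) includes $q=1$. No boundary condition is imposed in (c).

\begin{proof}
We have
$\Phi(y_d,\lambda)=\int_0^\lambda2\mu\,\N(y_d,\mu)\,d\mu\le CA^p\lambda^{2-p}$.
We apply Lemma~\ref{lem:threshold}(ii) with $f=y_d$ and
$\lambda^{2-p}=c\,\varepsilon^2A^{-p}$. Since $2p/(2-p)=1/r$, this proves the bound.

Consider (a) with $s\ge1$ and $q=2$, or (b) with $s=2$. Let
$f\in W_q^s(\mathbb R^d)$ be an extension of $y_d$. Let $B=B_Q$ have radius $R$, and
write $2B$, $3B$ for its concentric dilates. By the Bramble--Hilbert lemma, there
is an affine function $a$ such that
\[
 R^{-d/2}\norm{f-a}_{L_2(2B)}+R^{1-d}\norm{\nabla(f-a)}_{L_1(2B)}
 \le\delta:=CR^{s-d/q}|f|_{W_q^s(2B)} .
\]
We claim that $a$ is within $C\delta$ of $\PP(B)$, uniformly on $B$. Split
$\partial\Omega$ once and for all into finitely many $(d-1)$-simplices. If one of
them meets $B$, it contains a disc of radius $cR$ inside $2B$, on which $f$ has zero
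trace. The scaled trace inequality bounds the mean of $|a|$ over this disc by
$C\delta$. Thus $|a|\le C\delta$ on $P\cap3B$, where $P$ is the hyperplane of the
simplex. If no hyperplane occurs, then $a\in\PP(B)$. If exactly one occurs, we use
$a-a\circ\pi_P\in\PP(B)$, where $\pi_P$ is the orthogonal projection onto $P$.
If two occur, then either their angle is at least $c$, or they are parallel at
a distance of at least $cR$. In both cases $|a|\le C\delta$ on $B$, and we use
$0\in\PP(B)$. This proves the claim, and hence $E(y_d,B)\le CR^{d/2}\delta$.
Summation gives
\[
 \sum_{Q\in\D_k}E(y_d,B_Q)^q\le A^q\,2^{-k\mu},\qquad\mu=sq+dq/2-d>0 ,
\]
where $A$ is a multiple of the norm of $y_d$. For $s<1$ and $q=2$, the same bound
follows by interpolation between $s=0$ and $s=1$, since the best approximation
from $\PP(B_Q)$ depends linearly on $y_d$. Therefore $\N(y_d,\lambda)=0$ for
$\lambda\ge A$, and otherwise
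\[
 \N(y_d,\lambda)\le\sum_{k\ge0}\min\{2^{kd},(A/\lambda)^q2^{-k\mu}\}
 \le C(A/\lambda)^{qd/(d+\mu)} .
\]
Here $(d+\mu)/(qd)=s/d+1/2$, as required.

In case (c), $O(2^{k(d-1)})$ balls $B_Q$, $Q\in\D_k$, meet $\Gamma$, and on these
$E(y_d,B_Q)=O(2^{-kd/2})$. On the other balls, $E(y_d,B_Q)=O(2^{-k(1+d/2)})$.
So $\N(y_d,\lambda)$ vanishes for large $\lambda$ and is
$O(\lambda^{-2(d-1)/d}+\lambda^{-2d/(d+2)})$ for small $\lambda$. The first term
dominates because $d\ge2$.
\end{proof}

We now compare the scheme with best approximation. For $n\ge N_0$, let
$\sigma_n(f)$ be the infimum of $\norm{f-v}$ over all $v\in V_h$ on \emph{all}
$\gamma$-regular meshes with at most $n$ elements. These meshes need not be
related to $\T_0$, and $\gamma$ may be any fixed number for which (B1) holds.
We put
\[
 \norm f_{\mathcal A^r}=\norm f+\sup_{n\ge N_0}n^r\sigma_n(f).
\]
The scheme \eqref{eq:vf} is not a projection: it does not reproduce the kinks of
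a piecewise linear target. The next lemma shows that resolving the kinks of
near-best approximations is affordable. Its proof combines a Bernstein-type
estimate with telescoping, as in the inverse theorems of \cite{BDDP}, but the
meshes are not nested.

\begin{lemma}\label{lem:kinks}
Let $0<r<3/(2d-2)$ and $\norm f_{\mathcal A^r}\le A$. For every integer $n\ge1$,
there is a function $v\in L_2(\Omega)$ such that, with $\lambda_n=An^{-r-1/2}$,
\[
 \norm{f-v}^2+\Phi(v,\lambda_n)\le Cn\lambda_n^2=CA^2n^{-2r}.
\]
In particular, $\N(v,c\lambda_n)\le Cn/c^2$ for $0<c\le1$.
\end{lemma}

\begin{proof}
We may assume $A=1$. Let $1/p=r+1/2$. By the assumption on $r$, we can fix $q$
with
\[
 \frac{2(d-1)}{d+2}<q<p<2 .
\]
Let $n_j=N_0\kappa^j$, where the integer $\kappa\ge2$ will be chosen below. Until
then, all constants are independent of $\kappa$. For $j\ge0$, we choose a
$\gamma$-regular mesh $\mathcal S_j$ with at most $n_j$ elements and a finite element
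function $v_j\in H_0^1(\Omega)$ on it with $\norm{f-v_j}\le2n_j^{-r}$. We put
$v_{-1}=0$.

Let $g_j(x)$ be the smallest diameter of an element of
$\mathcal S_0\cup\dots\cup\mathcal S_j$ containing $x$. Then
$\int_\Omega g_j^{-d}\,dx\le\sum_{i\le j}n_i\le2n_j$. Call $Q\in\D$
\emph{$j$-coarse} if $g_j(x)\le h_Q$ for some $x\in B_Q\cap\overline\Omega$, and
\emph{$j$-fine} otherwise. The cube $Q_0$ is $j$-coarse, and descendants of
$j$-fine cubes are $j$-fine. If $Q$ is $j$-coarse, then \eqref{eq:lip} gives
$g_j\le Ch_Q$ on all of $B_Q\cap\overline\Omega$. Hence the number of $j$-coarse
cubes is at most
\begin{equation}\label{eq:coarse}
 C\int_\Omega\ \sum_{Q:\ x\in B_Q,\ h_Q\ge cg_j(x)}h_Q^{-d}\,dx
 \le C\int_\Omega g_j^{-d}\,dx\le Cn_j .
\end{equation}
Let $\mathcal G_j$ be the set of $j$-fine cubes with a $j$-coarse parent. Then
$\#\mathcal G_j\le Cn_j$. For $Q\in\mathcal G_j$, we have $h_Q<g_j\le Ch_Q$ on
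$B_Q\cap\overline\Omega$. So these balls have bounded overlap in $\Omega$.

Fix $Q\in\mathcal G_j$, and let $a\in\PP(B_Q)$ realize $E=E(v_j,B_Q)$. If
$\tau\in\mathcal S_j$ meets $B(x_Q,\frac32h_Q)$ in a point $x$, then $h_\tau>h_Q$.
Shrinking $\tau$ about $x$ to the diameter $h_Q/2$ gives a simplex in
$\tau\cap B_Q$. Consequently, there are at most $C$ such elements, and on each of
them
\[
 |\nabla(v_j-a)|\le Ch_Q^{-1-d/2}E .
\]
Let $Q'\in\D$ be a descendant of $Q$ with $h_{Q'}=2^{-k}h_Q$, $k\ge1$. Then
$B_{Q'}\subset B(x_Q,\frac32h_Q)$. The function $v_j-a$, extended by zero outside
$\Omega$, is Lipschitz on $B_{Q'}$ with the above constant. If $B_{Q'}$ meets
$\partial\Omega$, this function has a zero in $B_{Q'}$. Otherwise, we may add a
constant to $a$. In both cases,
\[
 E(v_j,B_{Q'})\le C\,2^{-k(1+d/2)}E .
\]
Moreover, $E(v_j,B_{Q'})=0$ unless $B_{Q'}$ meets the boundary of one of the
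above elements, and this happens for at most $C2^{k(d-1)}$ cubes $Q'$. Since
$q(1+d/2)>d-1$, we conclude that
\[
 \sum_{Q'\in\D,\ Q'\subset Q}E(v_j,B_{Q'})^q\le C\,E(v_j,B_Q)^q .
\]

Let $X_j$ be the sum of $E(v_j,B_Q)^q$ over all $j$-fine cubes, and let
$X_{-1}=0$. Every $j$-fine cube lies in a cube of $\mathcal G_j$, and for $j\ge1$
it is also $(j-1)$-fine. The triangle inequality, H\"older's inequality and the
bounded overlap therefore give
\begin{align*}
 X_j&\le C\sum_{Q\in\mathcal G_j}
 \Big(\norm{v_j-v_{j-1}}_{B_Q}^q+E(v_{j-1},B_Q)^q\Big)\\
 &\le C_4\Big(n_j^{1-q/2}\norm{v_j-v_{j-1}}^q+X_{j-1}\Big).
\end{align*}
Here $\norm{v_j-v_{j-1}}\le C\kappa^rn_j^{-r}$, and $1-q/2-rq=1-q/p>0$. We now fix
$\kappa$ such that $\kappa^{1-q/p}\ge2C_4$. Induction yields
$X_j\le Cn_j^{1-q/p}$.

Given $n$, we take the smallest $j$ with $n_j\ge n$, and put $v=v_j$. With
\eqref{eq:coarse} and $\lambda_n=n^{-1/p}$, we obtain
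\[
 \Phi(v,\lambda_n)\le Cn_j\lambda_n^2+\lambda_n^{2-q}X_j\le Cn\lambda_n^2 .
\]
The last assertion follows from
$(c\lambda_n)^2\N(v,c\lambda_n)\le\Phi(v,\lambda_n)$.
\end{proof}

\begin{theorem}\label{thm:best}
Let $0<r<3/(2d-2)$, $\norm{y_d}_{\mathcal A^r}\le A$ and $0<\varepsilon\le A/2$.
\begin{itemize}
\item[\rm(i)] Fix any rule assigning to each mesh a function $\varrho$ with
 \eqref{eq:rho}. There is a bisection refinement of $\T_0$ with at most
 $C(A/\varepsilon)^{1/r}$ elements on which $\norm{y_d-y_h}\le\varepsilon$.
\item[\rm(ii)] If also $\norm{y_d}_{L_\nu(\Omega)}\le A$ for some $\nu>2$, then the
 adaptive algorithm satisfies
 \begin{equation}\label{eq:logbound}
  N(\varepsilon)\le C\,(A/\varepsilon)^{1/r}\,\big(\log(A/\varepsilon)\big)^{1/(2r+1)} .
 \end{equation}
\end{itemize}
\end{theorem}

Since $y_h\in V_h$, part (i) says that, for these $r$, the scheme and best
approximation have the same approximation classes. For $d=2,3$, we have
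$2/d<3/(2d-2)$, so the range includes the full order of linear elements.

\begin{proof}
Let $n=\lceil C_5(A/\varepsilon)^{1/r}\rceil$, and let $v$ be given by
Lemma~\ref{lem:kinks} for $f=y_d$. We fix $C_5\ge1$ so large that
$\norm{y_d-v}\le\varepsilon/2$ and
$C_3(\norm{y_d-v}^2+\Phi(v,\lambda_n))\le\varepsilon^2/4$.

For (i), we run the algorithm with the target $v$ and the tolerance
$\varepsilon/2$. By Lemma~\ref{lem:threshold}(ii), it stops with at most
$N_0+C\N(v,c_0\lambda_n)\le Cn$ elements. By linearity and
\eqref{eq:contraction}, the error for $y_d$ on the final mesh is at most
$\varepsilon/2+\norm{y_d-v}\le\varepsilon$.

For (ii), Lemma~\ref{lem:threshold}(ii) gives
$N(\varepsilon)\le N_0+C\N(y_d,c_0\lambda_n)$. By H\"older's inequality,
$E(y_d,B_Q)\le CAh_Q^{d(1/2-1/\nu)}$. Hence only the first $k_*$ generations
contribute to $\N(y_d,c_0\lambda_n)$, where $1\le k_*\le C\log n$. Let
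$m=\lceil nk_*^{1/(2r+1)}\rceil$, and let $\tilde v$ be given by
Lemma~\ref{lem:kinks} with $m$ in place of $n$. A contributing cube satisfies
$E(\tilde v,B_Q)>c_0\lambda_n/2$ or $\norm{y_d-\tilde v}_{B_Q}>c_0\lambda_n/2$.
As $\lambda_m\le\lambda_n$, the first alternative occurs for at most $Cm$ cubes.
In each generation, the second one occurs for at most
$C\norm{y_d-\tilde v}^2/\lambda_n^2$ cubes. Altogether,
\[
 \N(y_d,c_0\lambda_n)\le Cm+Ck_*\,m^{-2r}n^{2r+1}\le Cm ,
\]
which proves \eqref{eq:logbound}.
\end{proof}

It is known that greedy refinement can spend too many elements on narrow peaks;
this motivates the modified indicators of Binev and DeVore \cite{BD}. We use this
effect to show that \eqref{eq:logbound} is sharp.

\begin{theorem}\label{thm:sharp}
Let $0<r\le2/d$. There are targets $f_n$, bounded in $\norm\cdot_{\mathcal A^r}$ and
in $L_\infty(\Omega)$, and tolerances $\varepsilon_n\to0$, such that every run of the
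algorithm with $y_d=f_n$ satisfies
\[
 N(\varepsilon_n)\ge c\,\varepsilon_n^{-1/r}\,|\log\varepsilon_n|^{1/(2r+1)} .
\]
\end{theorem}

\begin{proof}
Fix disjoint closed cubes $G_1,G_2\subset\Omega$ and a smooth function $\phi$,
supported in the unit ball, with mean zero and $L_2$ norm one. Let
$\phi_{z,\delta}=\delta^{-d/2}\phi((\cdot-z)/\delta)$. By Poincar\'e's inequality,
\begin{equation}\label{eq:bump}
 |\skpr{v,\phi_{z,\delta}}|\le C\delta\,\norm{\nabla v}_{B(z,\delta)}
 \qquad\text{if }B(z,\delta)\subset\Omega .
\end{equation}
For large $n$, we put
\[
 \lambda=n^{-r-1/2},\quad m=\lceil n(\log n)^{-2r/(2r+1)}\rceil,\quad
 n_*=m\log n,\quad\delta_1=c_1n^{-1/d},\quad\delta_2=\lambda^{2/d}.
\]
The constant $c_1$ is so small that there are $n$ disjoint balls
$B(z_k,\delta_1)\subset G_1$ and $m$ disjoint balls
$B(z_k',c_1m^{-1/d})\subset G_2$. With a constant $\Theta\ge1$ to be chosen, let
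\[
 f_n=g_1+g_2,\qquad g_1=\lambda\sum_{k=1}^n\phi_{z_k,\delta_1},\qquad
 g_2=\Theta\lambda\sum_{k=1}^m\phi_{z'_k,\delta_2},\qquad
 \varepsilon_n=\tfrac14n^{-r}.
\]
For large $n$, we have $\norm{g_1}=n^{-r}$,
$\norm{g_2}\le C\Theta n_*^{-r}\le n^{-r}$ and
$\norm{f_n}_{L_\infty(\Omega)}\le C\Theta$. Here and below, $C$ is independent of
$\Theta$. Since $n_*$ is comparable to $n(\log n)^{1/(2r+1)}$, we have to show
that $N(\varepsilon_n)\ge cn_*$.

We first bound $\norm{f_n}_{\mathcal A^r}$. For every $k\ge1$, we approximate $f_n$
with error at most $C\Theta k^{-r}$ on a mesh with at most $Ck$ elements. If $k<n$,
we approximate $g_1$ by zero. Otherwise, we interpolate it on a mesh with
diameters at most $k^{-1/d}$, with error at most $C(n/k)^{2/d}n^{-r}\le Ck^{-r}$.
If $k<n_*$, we approximate $g_2$ by zero. Otherwise, we continue to mark the
elements meeting its support until their diameters are at most
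$\delta_2(m/k)^{1/d}$. Each peak meets at most $C(1+\delta_2^d2^{j})$ simplices of
generation $j$. By (B2), this adds at most $Cm(\log n+k/m)\le Ck$ elements. The
interpolation error of $g_2$ is then at most
$C(m/k)^{2/d}\norm{g_2}\le C\Theta k^{-r}$.

Next, we show that the algorithm cannot stop without refining in $G_1$. Suppose
that all elements of $\T_\ell$ meeting $G_1$ have diameters at least $H\delta_1$.
Then \eqref{eq:bump}, an inverse inequality and \eqref{eq:contraction} give
\[
 |\skpr{y_\ell,g_1}|\le CH^{-1}\norm{g_1}\,\norm{y_\ell}\le CH^{-1}n^{-2r}.
\]
Since $\skpr{f_n,g_1}=n^{-2r}$, we can fix $H$ such that
$\norm{f_n-y_\ell}\ge n^{-r}/2>\varepsilon_n$. Hence there is a first step $\ell$ in
which an element of diameter less than $H\delta_1$ meeting $G_1$ is created. By
(B3), some $\tau\in\M_\ell$ satisfies
$h_\tau+\operatorname{dist}(\tau,G_1)\le C\delta_1$. For large $n$, the ball in
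\eqref{eq:marked} does not meet $G_2$, and so
\[
 t_\ell\le C\,\delta_1^{d/2}\norm{g_1}_{L_\infty(\Omega)}\le C_6\lambda ,
\]
where $C_6$ is independent of $\Theta$. We take $\Theta\ge C_6$.

Finally, we show that all peaks are resolved in $\T_\ell$. Let
$z_k'\in\tau\in\T_\ell$, and suppose that $h_\tau\ge H'\delta_2$ with a large
constant $H'$. Then $B(z_k',\delta_2)\subset\omega_\tau$ by Lemma~\ref{lem:mesh}, and
\[
 \norm{y_\ell}_{\omega_\tau}\le\norm{f_n}_{\omega_\tau}+Ct_\ell\le C\Theta h_\tau^{d/2}.
\]
Thus $|\nabla y_\ell|\le C\Theta/h_\tau$ on $\omega_\tau$, and \eqref{eq:bump} gives
$|\skpr{y_\ell,\phi_{z_k',\delta_2}}|\le C\Theta\lambda/H'\le\Theta\lambda/2$.
On the other hand, $\skpr{f_n,\phi_{z_k',\delta_2}}=\Theta\lambda$. It follows that
\[
 \Theta\lambda/2\le\norm{f_n-y_\ell}_{\omega_\tau}\le CC_6\lambda ,
\]
which is false once $\Theta$ is fixed large enough. Hence $h_\tau<H'\delta_2$. By
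\eqref{eq:lip}, an element containing a point $x$ has diameter at most
$C(\delta_2+|x-z_k'|)$, for every $k$. As $m^{-1/d}/\delta_2\ge n^{2r/d}$, we
arrive at
\[
 N(\varepsilon_n)\ge\sum_{\tau\in\T_\ell}|\tau|\,h_\tau^{-d}
 \ge c\,m\int_{|x|\le c_1m^{-1/d}}\frac{dx}{(\delta_2+|x|)^d}\ge c\,m\log n .
 \qedhere
\]
\end{proof}

\section{The Discontinuous Benchmark Target}\label{sec:benchmark}

The experiments in \cite{LLSYmass} use $\Omega=(0,1)^3$, and $y_d$ is the
characteristic function of $(1/4,3/4)^3$. For this target, our bound holds in
every step of the algorithm, and no shape-regular mesh gives a better order.

\begin{theorem}\label{thm:benchmark}
For this target, every $\gamma$-regular mesh with $N$ elements satisfies
$\norm{y_d-v}\ge cN^{-1/4}$ for all $v\in V_h$. The iterates of the adaptive
algorithm satisfy
\[
 c\,N_\ell^{-1/4}\le\norm{y_d-y_\ell}\le C\,N_\ell^{-1/4}\qquad\text{for all }\ell .
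\]
\end{theorem}

\begin{proof}
Let $\Sigma$ be the surface of the inner cube. We claim that
\begin{equation}\label{eq:jump}
 \norm{y_d-v}_{\omega_\tau}^2\ge c\,h_\tau^3\qquad\text{if }v\in V_h
 \text{ and }\tau\cap\Sigma\ne\emptyset .
\end{equation}
We may assume that the left-hand side is at most $h_\tau^3$. Then
$|\nabla v|\le C/h_\tau$ on $\omega_\tau$ by an inverse inequality. For
$x\in\tau\cap\Sigma$ and small $c$, the ball $B(x,ch_\tau)$ lies in $\omega_\tau$,
and $v$ oscillates by at most $1/2$ on it. Since $y_d$ takes each of the values
$0$ and $1$ on at least one eighth of this ball, \eqref{eq:jump} follows. The
elements meeting $\Sigma$ satisfy $\sum h_\tau^2\ge c$. By H\"older's inequality,
$\sum h_\tau^3\ge cN^{-1/2}$, and summing \eqref{eq:jump} gives the lower bound.

Let $H_\ell$ be the largest diameter of an element of $\T_\ell$ meeting $\Sigma$.
This sequence is nonincreasing, so \eqref{eq:jump} gives $t_k\ge cH_\ell^{3/2}$ for
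all $k\le\ell$. By Theorem~\ref{thm:classes}(c),
$\N(y_d,\lambda)\le C\lambda^{-4/3}$. Thus Lemma~\ref{lem:threshold}(i) yields
$N_\ell\le CH_\ell^{-2}$. Next, $E(y_d,\omega_i)=0$ unless $\omega_i$ meets $\Sigma$.
The patches that meet $\Sigma$ lie within the distance $CH_\ell$ of $\Sigma$, and
so their total volume is at most $CH_\ell$. By \eqref{eq:global},
$\norm{y_d-y_\ell}^2\le CH_\ell\le CN_\ell^{-1/2}$.
\end{proof}

This agrees with the computations reported in \cite[Table~1]{LLSYmass} for
red--green refinement. Between the adaptive levels $7$ and $17$, the number of
unknowns grows from $91{,}520$ to $127{,}607{,}911$, and the error falls from
$6.03\cdot10^{-2}$ to $9.84\cdot10^{-3}$. The corresponding exponent is $0.250$.

\section{Conclusions and Outlook}

The error estimate of \cite{LLSYmass} holds without convexity and, in local form,
on all shape-regular meshes, provided that $\varrho\le\Lambda h_\tau^4$ on each
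element. The elementwise estimate \eqref{eq:local} shows that maximum marking
only selects elements near which the target is poorly approximated by affine
functions. For bisection meshes, this supplies the analysis of the adaptive
method that was left open in \cite{LLSYmass}. In two and three dimensions, the
method attains every best approximation rate $r\le2/d$ for targets in
$L_\nu(\Omega)$, $\nu>2$, up to a logarithmic factor whose exponent is sharp.

Our bounds concern the size of the final mesh. We have not bounded the number of
adaptive steps, so optimal total work in the sense of the nested iteration of
\cite{LLSYmass} remains open. For general targets, we also make no assertion
about iterates beyond the first one that meets the tolerance, since the errors
are not known to decrease monotonically. Further open topics are red--green
refinement, box constraints, and space-time discretizations of parabolic and
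hyperbolic state equations.

\end{document}
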